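# The Limits of Personalized News Aggregation: Sharp Bounds on Policy Polarization under Full Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** I determine how much personalized news can change policy polarization in the electoral model of Hu, Li, and Segal. The setting is theirs: a binary valence state, a symmetric electorate with finitely many types and distance preferences, and a symmetric posterior-separable attention cost. I maintain their regularity conditions, including that a broadcaster prefers to serve every voter (full coverage). Polarization is the largest position taken in a symmetric pure-strategy equilibrium. If signals are conditionally independent across types, personalization multiplies polarization by a factor between 1/2 and 2. If they can be correlated arbitrarily, the factor lies between 1/2 and $\rho\approx2.616$, the root of an explicit equation. All four bounds are sharp. Without full coverage, there is no finite upper bound.

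## 1 Introduction

The case for restricting personalized news depends on how large its political effects are. This paper asks how large they can be when voters are rational and attention is costly.

Hu, Li, and Segal (2022; hereinafter HLS) provide a model in which the question is well posed. An attention-maximizing infomediary informs voters about candidates' valence. Because voters strictly prefer to follow their news, office-motivated candidates can stay apart in equilibrium. HLS characterize when replacing one broadcast signal with personalized signals increases polarization. They also show that conditional independence minimizes polarization among the joint distributions of personalized signals.

These results leave the size of the effect open. In the quadratic example of HLS with no centrist majority, the ratio of personalized to broadcast polarization stays between 0.94 and 1.09 over their parameter range. Their theory, however, allows general attention costs, any number of voter types, and any correlation between signals.

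I find the exact limits of this ratio under the assumptions of HLS, with a binary state and distance preferences. With conditionally independent signals, personalization can nearly double polarization or nearly halve it, but cannot do more (Theorem 1). With arbitrary correlation, the lower limit is still 1/2. The upper limit becomes the unique $\rho\in(2,3)$ that solves

$$\int_1^{\rho}\frac{\xi\,d\xi}{2\rho+(2\rho-3)\xi}=\frac{4\rho-2-\rho^2}{2(\rho-1)^2},\tag{1}$$

which satisfies $2.616<\rho<2.617$ (Theorem 2). In this class of economies, a ban on personalization therefore removes less than 62% of polarization.

The upper bounds come from revealed preference. HLS assume that a broadcaster chooses to serve everyone, so no narrower audience can be more lucrative. This restricts how many voters can be given strong beliefs in both directions. Other voters resist one candidate only if their news is skewed toward the other, and skewed news hands that other candidate a reliable share of their votes. The constant $\rho$ marks the point at which this share, together with the voters he can win over, must form a majority.

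Section 2 presents the model, Section 3 the bounds, and Section 4 two extensions. Section 5 discusses the literature and Section 6 concludes. Proofs are in the appendices.

## 2 Model

### 2.1 Setup

Candidates $L$ and $R$ choose policies on the real line to maximize their winning probabilities. The majority wins, and ties are broken evenly. A unit mass of voters has types $k\in\{-K,\dots,K\}$, where $K\ge1$. Type $k$ has population $q(k)=q(-k)>0$ and values policy $a$ at $-|t(k)-a|$. The function $t$ is odd and strictly increasing. Write $q_0=q(0)$, $\bar t=t(K)$, and $\bar v=2\bar t$.

Voting is expressive. The gain from voting for $R$ rather than $L$ is the difference in policy utilities plus a valence state $\omega$, which is uniform on $\{-1,1\}$.

A *signal* $\Pi$ is a finitely supported distribution of the posterior mean $\mu\in[-1,1]$ with $\mathbb E\mu=0$. Consuming it costs $C(\Pi)=\mathbb E\,c(\mu)$, where $c$ is $\lambda h$ in the notation of HLS. At the policy profile $(-a,a)$, type $k$ has *bias* $v_k=2\min\{a,|t(k)|\}$ and values the signal at

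$$V(\Pi,k)=\begin{cases}\mathbb E(\mu-v_k)^+&\text{if }k\le0,\\ \mathbb E(-\mu-v_k)^+&\text{if }k\ge0.\end{cases}$$

She *accepts* the signal if $V(\Pi,k)\ge C(\Pi)$. A monopolistic infomediary earns $C(\Pi)$ per voter who accepts. It offers one signal to everybody in the *broadcast case*, and one signal per type in the *personalized case*.

Signals and consumption decisions are chosen simultaneously with policies. Voters then observe the actual policies and their signal realizations, and vote. A voter who is indifferent between the candidates follows her news. The solution concept is pure-strategy perfect Bayesian equilibrium.

**Assumption 1.** The function $c$ is even, continuous, strictly convex, twice differentiable on $(-1,1)$, and zero at zero.

**Assumption 2.** At every profile $(-a,a)$ with $a\ge0$: (i) some signal has $V>C$ for all types; (ii) every type rejects full revelation of the state; (iii) (*full coverage*) every optimal broadcast signal is accepted by all types.

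*Polarization* is the supremum of the positions $a$ for which $(-a,a)$ arises in equilibrium. I denote it by

- $a^b$ in the broadcast case;
- $a^p$ in the personalized case, when signals are independent across types given $\omega$;
- $\bar a^p$ in the personalized case, when the equilibrium may use any joint distribution of the types' signals.

### 2.2 Model discussion

**Known results.** Both assumptions are those of HLS. Write $(-x,y)$ for the binary signal with posterior means $-x<0<y$. Its realizations recommend $L$ and $R$, respectively. It recommends $R$ with probability $x/(x+y)$ overall, and with probability $x(1-y)/(x+y)$ in state $-1$.

Biases, and hence optimal signals, are the same for all $a\ge\bar t$. I work in this range unless stated otherwise, and take the following from HLS (Theorems 1–3, Observation O.1, and Theorem O.1).

**Observation 1.** *Under Assumptions 1 and 2:*

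*(i) The broadcast signal is $(-m,m)$, where $m\in(\bar v,1)$ is the largest solution of $(m-\bar v)/2=c(m)$. Moreover, $a^b=m$.*

*(ii) For $k\ge0$, the personalized signals are $\Pi_{-k}=(-x_k,y_k)$ and $\Pi_k=(-y_k,x_k)$, with $0<x_k\le y_k$, $x_k<1$, $v_k<y_k$, and $x_0=y_0$. Each satisfies $V(\Pi_k,k)=C(\Pi_k)$. This part does not require full coverage.*

*(iii) If $K=1$, then $a^p=x_0$ when $q_0>1/2$, and $a^p=\min\{x_0,\,x_1+\bar t,\,y_1-\bar t\}$ otherwise.*

**Full coverage.** The *audience* of a signal is the mass of voters who accept it. Optimality of the broadcast signal means that

$$\operatorname{audience}(\Pi)\cdot C(\Pi)\le\frac{m-\bar v}{2}\quad\text{for every }\Pi.\tag{FC}$$

**Correlation.** Profit depends only on marginal signal distributions. The infomediary is therefore indifferent among all joint distributions with the optimal marginals.

## 3 Analysis

Assumptions 1 and 2 are maintained throughout this section.

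### 3.1 Key concepts

The first lemma says that a personalized signal is the most useful one its consumer would accept.

**Lemma 1.** *If type $k$ accepts $\Pi$, then $V(\Pi,k)\le V(\Pi_k,k)=C(\Pi_k)$.*

As in HLS, a deviation by $R$ *attracts* a type if she strictly prefers $R$ even when her news recommends $L$. For $B>0$, let $A(B)$ be the set of types whose posterior mean after a personalized recommendation of $L$ exceeds $-B$.

**Lemma 2.** *In the personalized case:*

*(i) The position $\underline a=\min_{k\ge0}\min\{x_k+t(k),\,y_k-t(k)\}$ exceeds $m/2$ and arises in equilibrium under every joint distribution.*

*(ii) For every $B>0$ there is $\eta>0$ such that, if $a>B+\bar t-\eta$, the deviation of $R$ to $-\bar t$ attracts all of $A(B)$ and loses no votes.*

### 3.2 Independent signals

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\frac12<\frac{a^p}{a^b}<2.$$
*Neither constant can be improved, even with three types.*

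The lower bound holds because every voter would accept the broadcast signal, so her own signal must be at least as useful. For the upper bound, consider a signal that moves beliefs twice as far as the broadcast signal in both directions. It earns more than twice as much per consumer, so its audience must be a minority. A candidate who keeps his base and attracts the opposition voters outside this minority wins.

For the three-type baseline of HLS, the limits can be given for each population distribution.

**Proposition 1.** *Let $K=1$ and fix $q_0$. Over all $c$ and $\bar t$ that satisfy Assumptions 1 and 2, the infimum and supremum of $a^p/a^b$ are $1/2$ and $2/(1+q_0)$ if $q_0\le1/2$. They are $1$ and $1/q_0$ if $q_0>1/2$.*

### 3.3 Correlated signals

Correlation can eliminate the party-line elections on which Theorem 1 relies. It cannot change how often each type is told to vote for $R$, and the next lemma uses only these frequencies. For $B>0$ and $k\ge0$, define

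$$\psi_k=\begin{cases}1&\text{if }y_k<B,\\[2pt] \dfrac{y_k-x_k}{y_k+x_k}&\text{if }x_k<B\le y_k,\\[6pt] -1&\text{if }B\le x_k,\end{cases}\qquad\quad\Psi(B)=\sum_{k=-K}^Kq(k)\psi_{|k|}.$$

Call types $\pm k$ *firm* in the last case.

**Lemma 3.** *If $\Psi(B)>0$, then $\bar a^p<B+\bar t$.*

**Theorem 2.** *Under Assumptions 1 and 2, with $\rho$ defined by (1),*
$$\frac12<\frac{\bar a^p}{a^b}<\rho.$$
*Neither constant can be improved, even if the population is uniform across types. The upper limit is approached as the number of types grows.*

**Proof sketch.** The proof has three parts.

*Few voters are moderate.* The broadcaster could mix its signal with one that is skewed toward the left. Such mixtures keep the entire left wing and part of the right wing. Since none is more profitable than full coverage, they bound the whole distribution of biases.

*Biased voters receive skewed news.* Convexity of the attention cost turns a lower bound on a voter's bias into a lower bound on $\psi_k$. Integrating over the electorate gives $\Psi(\rho m-\bar t)>0$.

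*Both steps can be nearly tight at once.* Let small belief movements be almost free and larger ones cost almost linearly. Distribute biases so that the broadcaster is almost indifferent among all the mixtures. Finally, correlate signals so that the vote count is almost deterministic in each state.

The last step matters only for making the equilibrium exact. In the same economies with independent signals, no deviation gains more than an amount that is exponentially small in $K$. The factor 2 in Theorem 1 thus depends on candidates responding to very small probabilities.

## 4 Extensions

**Partial coverage.** HLS introduce full coverage to ensure that the broadcast signal differs from the personalized ones. The next proposition shows that it is also what keeps the effect of personalization bounded. Voters who consume no news vote on policy alone, and so they discipline candidates tightly.

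**Proposition 2.** *For every $\eta>0$, some three-type economy satisfies Assumptions 1, 2(i), and 2(ii) and has $a^b<\eta$ and $a^p>1/3$.*

**Competition.** HLS also study perfectly competitive infomediaries, whose signal for type $k$ maximizes $V(\Pi,k)-C(\Pi)$, and show that competition lowers polarization. Unlike a ban on personalization, competition can remove almost all of it.

**Proposition 3.** *For every $\eta>0$, some three-type economy satisfies Assumptions 1 and 2 and has competitive polarization below $\eta\min\{a^b,a^p\}$.*

## 5 Related literature

**Personalized information and elections.** The model, the structure of optimal signals, and the formula for $\underline a$, which is the smallest policy latitude, are due to HLS. Their Proposition O.1 gives the least polarization over joint distributions in terms of endogenous beliefs. I know of no earlier bound on the ratio of personalized to broadcast polarization that holds across attention costs.

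Li and Hu (2020) study how correlation between personalized signals affects accountability. Chan and Suen (2008), Matějka and Tabellini (2021), and Yuksel (2022) study electoral competition under other information technologies. Hébert and Zhong (2022) show that engagement maximization exhausts a single user's surplus and makes her beliefs extreme. The same force is behind Proposition 3.

**Limits of discrimination.** Malueg and Snyder (2006) and Bergemann, Castro, and Weintraub (2022) bound the profit gain from third-degree price discrimination. The latter obtain a sharp factor of two for concave profit functions with common support. My bounds concern the equilibrium of a downstream game and do not follow from theirs. The idea of making the seller indifferent among many audiences is borrowed from equal-revenue constructions such as those of Bergemann, Brooks, and Morris (2015).

**Correlated recommendations.** Choosing a joint distribution for given marginal recommendations is familiar from private persuasion (Arieli and Babichenko, 2019). Lemma 3 rests on the elementary Fréchet inequality. The correlation used to establish sharpness is Madow's (1949) systematic sampling.

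## 6 Concluding remarks

Within the model, the fact that a broadcaster would serve the whole electorate is enough to bound the effect of personalization. No estimate of the attention cost is needed, and the bounds cannot be tightened without further assumptions.

I have not determined the best constants for entropy costs, or for correlated signals with a fixed number of types. The proofs also use the binary state. With a continuum of states, HLS find that broadcast polarization vanishes when the broadcast signal has three realizations, so any extension must exclude that case.

## Appendix A: Proofs

A *mixture* of signals draws one of them at random, independently of the state, and discloses which. Both $V$ and $C$ are linear in mixtures.

For $\tau\in[2,3]$ and $\theta\in[0,1]$, define

$$P_\tau=3-\frac2\tau,\qquad Q_\tau=\frac{P_\tau+1}{\tau}-1,\qquad w_\tau(\theta)=\frac{(1-\theta)(P_\tau-1)}{(1-\theta)P_\tau+\theta\tau},$$

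$$z_\tau(\theta)=(P_\tau-1)(1-w_\tau(\theta)),\qquad J_\tau=\int_0^1\frac{z_\tau(\theta)}{2+z_\tau(\theta)}\,d\theta.$$

With $\xi=1+\theta(\tau-1)$, one has

$$z_\tau(\theta)=\frac{2(\tau-1)\xi}{2\tau+(\tau-2)\xi}.\tag{2}$$

Hence (1) reads $J_\rho=Q_\rho/(1-Q_\rho)$. Appendix B shows that $J_\tau-Q_\tau/(1-Q_\tau)$ is strictly increasing in $\tau$ and vanishes in $(2.616,2.617)$.

### A.1 Proofs of the lemmas and the bounds in Section 3.2

**Proof of Lemma 1.** Full revelation is rejected and has the highest value of all signals. So some mixture $\Pi'$ of $\Pi$ and full revelation satisfies $C(\Pi')=V(\Pi',k)\ge V(\Pi,k)$. Since type $k$ accepts $\Pi'$, optimality gives $C(\Pi_k)\ge C(\Pi')$. ∎

**Proof of Lemma 2.** Part (i): Type $-k$ accepts the broadcast signal, so Lemma 1 gives
$$\frac{x_k(y_k-v_k)}{x_k+y_k}\ge\frac{m-v_k}{2}.$$
The left side is below both $x_k$ and $y_k-v_k$. As $v_k=2t(k)$, it follows that $\underline a>m/2>\bar t$.

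Whatever $R$ does against $-\underline a$, his policy advantage is at most $\underline a-t(k)\le x_k$ for type $-k$, and at most $\underline a+t(k)\le y_k$ for type $k$. He therefore gains no vote at any profile of recommendations. The same holds for $L$.

Part (ii): If $a>\bar t$, every type values $-\bar t$ above $-a$ by exactly $a-\bar t>0$. So voters who are recommended $R$ stay with him, and a type is attracted if her unfavorable posterior mean exceeds $-(a-\bar t)$. The claim follows because $A(B)$ is finite and defined by strict inequalities. ∎

**Proof of Lemma 3.** Fix a joint distribution and a position $a$ as in Lemma 2(ii). By the symmetry of the marginals, assume that $R$ wins with probability at most $1/2$. Let him deviate to $-\bar t$, and let $\ell\in\{0,\frac12,1\}$ be the probability that he then loses, given the recommendations. Suppose the deviation is unprofitable, so that $\mathbb E\ell\ge1/2$.

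Let $N_k$ indicate that type $k$ is recommended $R$, and write $A=A(B)$. The vote share of $R$ is at least
$$X=\sum_{k\in A}q(k)+\sum_{k>0,\;k\notin A}q(k)N_k,$$
so $\ell X\le\ell/2$. For $k>0$,
$$\mathbb E[\ell N_k]\ge\mathbb E\ell-\frac{x_k}{x_k+y_k}\ge\frac{y_k-x_k}{y_k+x_k}\,\mathbb E\ell.$$
Summing over types gives $\mathbb E[\ell X]\ge\frac12(1+\Psi(B))\,\mathbb E\ell>\frac12\mathbb E\ell$, a contradiction. ∎

**Proof of the bounds in Theorem 1.** Lemma 2(i) gives the lower bound here and in Theorem 2.

For the upper bound, let $B=2m-\bar t$. If all types $k\le0$ lie in $A(B)$, the deviation of Lemma 2(ii) wins surely. Otherwise, let $i\ge0$ be the largest index with $x_i\ge B$. Since $x(y-v)/(x+y)$ increases in $y$,
$$C(\Pi_{-i})\ge\frac{x_i-v_i}{2}\ge m-\frac32\bar t>m-\bar v.$$
Types $-i,\dots,0$ all accept $\Pi_{-i}$, so their mass is below $1/2$ by (FC). All types below $-i$ lie in $A(B)$.

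Under independence, with positive probability in state $-1$, exactly the types $k>0$ are recommended $R$. In that event $R$ loses without the deviation and wins with it. Thus $a^p<B+\bar t=2m$. ∎

**Proof of the bounds in Proposition 1.** Let $q_0>1/2$. Then $a^p=x_0$ is the positive solution of $c(x_0)=x_0/2$. Since $c(m)<m/2$, it exceeds $m$. By (FC), $q_0x_0<m$.

Let $q_0\le1/2$. Then $x_1\ge a^p-\bar t>0$ and $y_1\ge a^p+\bar t$, so
$$C(\Pi_{-1})\ge\frac{(a^p-\bar t)^2}{2a^p}>\frac{a^p-\bar v}{2}.$$
This signal has an audience of at least $(1+q_0)/2$. By (FC), $a^p-\bar v<2(m-\bar v)/(1+q_0)$, and hence $a^p<2m/(1+q_0)$. ∎

### A.2 Proof of the upper bound in Theorem 2

Put $\varepsilon=\bar v/m\in(0,1)$ and $B=\rho m-\bar t$, and define

$$\beta=\frac Bm=\rho-\frac\varepsilon2>2,\qquad \nu=\frac{B-\bar v}{m-\bar v}=\rho+\frac{(\rho-3/2)\varepsilon}{1-\varepsilon}>\rho+\varepsilon.$$

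By Lemma 3, it suffices to prove $\Psi(B)>0$. This is clear if no type is firm. So assume that some type is firm, which implies $B<1$. Call $\hat v=v/\bar v$ the *relative bias* of a voter with bias $v$.

**Step 1.** Rewrite the participation constraints.

Let $d(\mu)=\mu/2-c(\mu)$ on $[0,1]$. This function is strictly concave, with $d(0)=0$ and $d(m)=\bar v/2$. It is strictly decreasing on $[m,1]$, because $d(1)<0$ and $m$ is the largest solution of $d=\bar v/2$. Therefore
$$D(p)=\frac{p\,d(B/p)}{\bar v},\qquad p\ge B,$$
is concave and strictly increasing, and $D(p)/p$ increases on $[B,\beta]$. Also $D(\beta)=\beta/2$ and $e:=D(1)<1/2$.

Write $\langle p,r\rangle$ for the signal $(-B/p,B/r)$. A left-leaning voter who obeys it gains $(B-rv)/(p+r)$. Net of the attention cost, obedience yields

$$\bar v\,\frac{D(p)+D(r)-r\hat v}{p+r}\ \text{ on the left},\qquad \bar v\,\frac{D(p)+D(r)-p\hat v}{p+r}\ \text{ on the right}.\tag{3}$$

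In particular, each $\Pi_{-k}=\langle p,r\rangle$ has $r\le p$ and

$$r\hat v=D(p)+D(r).\tag{4}$$

A firm type has $p\le1$, so (4) implies $e\ge0$.

Define $P\in(1,\beta)$ by $D(P)=1-e$. Let $\gamma=(\beta/2-e)/(\beta-1)$ be the slope of the chord of $D$ over $[1,\beta]$. Concavity gives

$$(P-1)\gamma\le1-2e.\tag{5}$$

Combining (5) with $2\gamma(\beta-1)=\beta-2e$ and $e\ge0$ yields

$$P\le3-\frac2\beta<P_\rho,\qquad\gamma\ge\frac{\beta-1}{2\beta-1-P}.\tag{6}$$

**Step 2.** Bound the distribution of biases.

For $\theta\in[0,1]$, let $W=(1-\theta)(P+1)+2\theta\nu$. Mix $\langle P,1\rangle$ and $(-m,m)$ with weights $(1-\theta)(P+1)/W$ and $2\theta\nu/W$. Type $-K$ has zero surplus from both components. So all types $k\le0$ accept the mixture, and its cost is $(B-\bar v)/W$.

By (3), a right-leaning voter accepts the mixture if $(1-\theta)(1-P\hat v)+\theta\nu(1-\hat v)\ge0$. This is equivalent to
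$$\hat v\le1-w(\theta),\qquad\text{where }w(\theta)=\frac{(1-\theta)(P-1)}{(1-\theta)P+\theta\nu}.$$
Let $F$ be the distribution function of relative bias in the electorate. The audience is at least $[1+F(1-w(\theta))]/2$, so (FC) gives
$$F(1-w(\theta))\le Q+\theta(1-Q),\qquad\text{where }Q=\frac{P+1}{\nu}-1.$$
Taking $\theta=0$ shows that $Q\ge q_0>0$, so $P>\nu-1$. Also $Q<1$ by (6).

Rank voters in $(0,1]$ by increasing bias, and call the voter of rank $Q+\theta(1-Q)$ *voter $\theta$*. By the continuity of $w$,

$$\text{each voter }\theta\in(0,1]\text{ has }1-\hat v\le w(\theta),\text{ and in particular }\hat v>1/P.\tag{7}$$

**Step 3.** Bound $\psi_k$ for types that are not firm.

Let $g(\sigma)=1-2/\sigma$ for $\sigma\ge2$ and $g(\sigma)=0$ otherwise. Let $\Lambda=2(\beta-P)/(\beta-2)$. I claim that such types satisfy

$$\psi_k\ge g\big(P+1-\Lambda(1-\hat v)\big).\tag{8}$$

This is clear if $y_k<B$. Otherwise $\Pi_{-k}=\langle p,r\rangle$ has $r\le1$, and $\psi_k=g(1+\zeta)$ with $\zeta=p/r$. It is enough to show $\zeta\ge P-\Lambda(1-\hat v)$, so suppose $\zeta<P$.

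Since $p\le\zeta<\beta$ and $r\le1$, equation (4) and the monotonicity of $D(p)/p$ give
$$\hat v=\zeta\,\frac{D(p)}p+\frac{D(r)}r\le D(\zeta)+e.$$
By concavity and $D(P)\le1$,
$$1-\hat v\ge D(P)-D(\zeta)\ge(P-\zeta)\,\frac{D(\beta)-D(P)}{\beta-P}\ge\frac{P-\zeta}{\Lambda}.$$

**Step 4.** Locate the firm types.

By (4), a firm type has $r\le1$ and $r\hat v\le e+D(r)$. There are two cases.

*Regular case: $2e\le\gamma$.* Concavity gives $D(r)\le e-\gamma(1-r)$, so $r\hat v\le2er$. By (5), $2eP\le1$. Thus $\hat v\le1/P$, and by (7) no voter $\theta>0$ is firm.

*Exceptional case: $2e>\gamma$.* Now (5) gives $P\gamma<1$, so (6) gives $P<2-1/\beta<1.618$. It follows that

$$2.616+\varepsilon<\nu<P+1<2.618.\tag{9}$$

Hence $\beta>2.615$. Since $P>\beta-1$, (6) gives $\gamma>1-1/\beta>0.617$.

The signal $\Pi_{-K}$ has an audience above $1/2$. By (FC) and Lemma 1, type $-K$ therefore rejects every signal that is worth at least $m-\bar v$ to her. For the firm type's $r$, the signal $\langle\nu-r,r\rangle$ is worth $(B-r\bar v)/\nu\ge m-\bar v$. So $D(\nu-r)+D(r)<r$, and
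$$1-\hat v\ge r(1-\hat v)>D(\nu-r)-e\ge D(\nu-1)-e\ge\gamma(\nu-2)>0.38.$$
The second-to-last inequality uses $1<\nu-1<\beta$.

Meanwhile $w(\theta)\le(1-\theta)(1-1/P)\le0.382(1-\theta)$. By (7), no voter $\theta\ge0.01$ is firm.

**Step 5.** Integrate over the electorate.

Put $\sigma(\theta)=P+1-\Lambda w(\theta)$ and $J=\int_0^1g(\sigma(\theta))\,d\theta$. Steps 2–4 imply
$$\Psi(B)\ge-Q+(1-Q)(J-\eta),$$
where $\eta=0$ in the regular case and $\eta=0.02$ in the exceptional case. It remains to prove

$$J-\eta>\frac{Q}{1-Q}=\frac{P+1-\nu}{2\nu-1-P}.\tag{10}$$

*Suppose $P\ge2$.* Then $\eta=0$. Since $\beta<\rho$, one has $\Lambda\le2(\rho-P)/(\rho-2)$. Since $P<P_\rho$ and $\nu>\rho$, one has $w\le w_\rho$. Therefore $J-Q/(1-Q)>G(P)$, where
$$G(P)=\int_0^1\left(1-\frac{2}{P+1-\frac{2(\rho-P)}{\rho-2}\,w_\rho(\theta)}\right)d\theta-\frac{P+1-\rho}{2\rho-1-P}.$$
On $[2,P_\rho]$, the denominator in the integral is positive and affine in $P$, and the last fraction is convex. So $G$ is concave there.

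At $P=P_\rho$ that denominator equals $2+z_\rho(\theta)$, so $G(P_\rho)=0$ by (1). Appendix B verifies $G(2)>0$. Thus $G(P)\ge0$, which proves (10).

*Suppose $P<2$.* Let $\Delta=P+1-\nu\in(0,3-\rho)$. The right side of (10) is below $\Delta/2.232$.

Because $\nu>P$, the function $w$ is convex, so $\sigma$ is concave. It equals $P+1$ at $\theta=1$. It equals $2$ at the point $\theta_0$ given by
$$\frac{\theta_0}{1-\theta_0}=\frac{\Lambda-P}{\nu}=\frac\beta\nu\cdot\frac{2-P}{\beta-2}\le\frac{3-\rho-\Delta-\varepsilon}{\rho-2-\varepsilon/2}\le\frac{3-\rho-\Delta}{\rho-2}.$$
The last inequality holds because its right side is below 2. Hence $1-\theta_0\ge(\rho-2)/(1-\Delta)$.

Bound $\sigma$ from below by its chord on $[\theta_0,1]$. Since $0.616+\Delta<P-1<1$,
$$J\ge(1-\theta_0)\int_0^1\frac{(P-1)u}{2+(P-1)u}\,du\ge(1-\theta_0)(P-1)\left(1-2\ln\tfrac32\right)>0.116\,\frac{0.616+\Delta}{1-\Delta}.$$
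This exceeds $\Delta/2.232$, because $0.116\times2.232>1/4$ and
$$\Delta(1-\Delta)-\frac\Delta4\le\frac9{64}<\frac{0.616}{4}.$$
That proves (10) in the regular case. In the exceptional case, (9) gives $\Delta<0.002$, whereas $J-\eta>0.05$. ∎

### A.3 Proofs of sharpness and of the results in Section 4

All examples approximate the cost
$$c^0(\mu)=\alpha(|\mu|-s)^+,\qquad\text{where }\tfrac12<\alpha\le1\text{ and }\bar v<s<1.$$
For integers $j>1/s$, let $\varphi_j$ be a smooth even density supported on $[-1/j,1/j]$, and set
$$c^j(\mu)=(c^0*\varphi_j)(\mu)+\mu^2/j+\mu^{2j}.$$
Then $c^j\ge c^0$, and $c^j\to c^0$ locally uniformly on $(-1,1)$. Each $c^j$ satisfies Assumptions 1 and 2(ii). For large $j$, the signal $(-s,s)$ verifies Assumption 2(i). Define
$$m^0(v)=\min\left\{1,\frac{2\alpha s-v}{2\alpha-1}\right\},\qquad n^0(v)=\max\left\{2,\frac{2\alpha-1+v}{\alpha s}\right\}.$$

**Lemma 4.** *(i) To every nondegenerate signal one can assign numbers $p,r\ge1$ with the following property. If a type $k\le0$ with bias $v\le\bar v$ accepts it under $c^0$ or some $c^j$, then its cost is at most $1/(p+r)$, and*
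$$\alpha s(p+r)\ge2\alpha-1+vr.$$
*For types $k\ge0$, the same holds with $vp$ in place of $vr$.*

*(ii) As $j\to\infty$, the largest solution $m^j(v)$ of $(\mu-v)/2=c^j(\mu)$ converges to $m^0(v)$, uniformly in $v\in[0,\bar v]$. In particular, $m\to m^0(\bar v)$ and $x_0\to m^0(0)$.*

*(iii) For $k>0$, $(x_k,y_k)\to\big(1/(n^0(v_k)-1),\,1\big)$.*

*Proof.* Part (i): Let $T=\mathbb E\mu^+=\mathbb E(-\mu)^+$, and set
$$r=\frac{\mathbb E\min\{\mu^+,s\}}{sT},\qquad p=\frac{\mathbb E\min\{(-\mu)^+,s\}}{sT}.$$
Then $p,r\ge1$ and $T(p+r)\le1$. Moreover, $\mathbb Ec^0(\mu)=\alpha T(2-s(p+r))$. Since $\min\{\mu^+,v\}\ge(v/s)\min\{\mu^+,s\}$, the value to a type $k\le0$ is at most $T(1-vr)$. Both claims follow, and the case $k\ge0$ is symmetric.

Part (ii): The inequality $c^j\ge c^0$ gives $m^j\le m^0$. For small $\eta>0$, the point $\mu=m^0(v)-\eta$ lies in $(s,1-\eta]$ and satisfies $(\mu-v)/2-c^0(\mu)\ge(\alpha-\frac12)\eta$. So $m^j\ge m^0-\eta$ for large $j$, uniformly in $v$.

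Part (iii): Write $v=v_k>0$. By the proof of (i), a signal that type $-k$ accepts under $c^0$ is worth at most $(1-v)/n^0(v)$. Equality requires $r=1$ and $T=1/n^0(v)$. The only such binary signal is $(-x,1)$ with $x=1/(n^0(v)-1)$. Since $\alpha\le1$ and $v<s$, one has $x\ge s$. So this signal has $(p,r)=(1/x,1)$, is accepted under $c^0$, and attains the bound.

Mix it with a little of $(-s,s)$, and then shrink all posterior means slightly toward zero. The result is strictly accepted under $c^0$ and has interior posterior means, so it is accepted under $c^j$ for large $j$. By Lemma 1, which does not use full coverage, the value of $\Pi_{-k}$ converges to the bound. Every limit point of $\Pi_{-k}$ is accepted under $c^0$, and must therefore equal $(-x,1)$. ∎

**Verifying full coverage.** At a policy profile where the largest bias is $v\le\bar v$, serving everyone earns at least $(m^j(v)-v)/2$. So Assumption 2(iii) holds for large $j$ if, for every signal that some type rejects, $\operatorname{audience}/(p+r)$ is below $(m^0(v)-v)/2$ by a margin independent of the signal, of $v$, and of $j$. The types who accept a signal, if there are any, form an interval containing $0$.

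**Sharpness of 1/2.** Let $K=1$, $q_0\le1/2$, $\alpha=1$, and $\bar v=s^2$, with $s$ small. Accepted signals have $p+r\ge1/s$. Partial coverage thus earns at most $(1+q_0)s/2$, whereas $(m^0(v)-v)/2\ge s-s^2$. So Assumption 2 holds for large $j$.

In the limit, $m=2s-s^2$, $x_1=s/(1-s+s^2)$, and $y_1=1$. Therefore $(x_1+\bar t)/m\to1/2$ as $j\to\infty$ and then $s\to0$. Observation 1(iii) gives $a^p\le x_1+\bar t$. If $q$ is uniform, Lemma 3 applies for every $B$ slightly above $x_1$, so $\bar a^p\le x_1+\bar t$ as well. ∎

The remaining examples take
$$\alpha=\tfrac12+\kappa\delta,\qquad s=\kappa/\alpha,\qquad t(k)=\kappa z_k/2\ \text{ for }k\ge0,$$
where $\delta\in(0,1]$, $\bar z=z_K<2$, and $\kappa>0$ is small. For a voter with *scaled bias* $z=v/\kappa$, Lemma 4 reads

$$p+r\ge2\delta+zr\ \text{ on the left},\qquad p+r\ge2\delta+zp\ \text{ on the right},\tag{11}$$

with $m^0=\min\{1,(2-z)/(2\delta)\}$ and $n^0=\max\{2,2\delta+z\}$. Let $Z\in[0,\bar z]$ denote the largest scaled bias at a given policy profile.

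**Sharpness of the remaining bounds in Proposition 1 and Theorem 1.** Let $K=1$.

Suppose $q_0\le1/2$. Fix $\hat m\in((1+q_0)/2,1)$ and set $\bar z=2-2\delta\hat m$. Partial coverage earns at most $(1+q_0)/4<\hat m/2$, so Assumption 2 holds for small $\kappa$ and large $j$. In the limit, $m=\hat m$, $x_0=y_1=1$, and $x_1=1/(1+2\delta(1-\hat m))$. Taking $\delta$ and $\kappa$ small makes $a^p/a^b$ arbitrarily close to $1/\hat m$. Now let $\hat m\downarrow(1+q_0)/2$. Letting $q_0\to0$ as well shows that the constant 2 is sharp.

Suppose $q_0>1/2$. Fix $\hat m\in(q_0,1)$, and set $\delta=1$ and $\bar z=2-2\hat m$. Serving only centrists earns at most $q_0/2<\hat m/2$. By (11), serving centrists and one wing earns at most
$$\frac{1+q_0}{2(2+Z)}\le\frac{1+q_0}{2\hat m(2-\hat m)}\cdot\frac{1-Z/2}{2}.$$
The first factor on the right is below one, because $2\hat m(2-\hat m)>1+\hat m$. So Assumption 2 holds for small $\kappa$ and large $j$. Here $a^p/a^b\to1/\hat m$, which ranges over $(1,1/q_0)$. ∎

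**Sharpness of $\rho$.** Fix $\tau\in(2,\rho)$, and set $\delta=1$ and $\bar z=2-2/\tau$. Then $m\to1/\tau$.

**Step 1.** Construct the electorate.

Let $q$ be uniform and $K$ large. For $k\ge0$, put $u_k=(k+1)/(K+1)$.

- If $u_k\le Q_\tau$, call types $\pm k$ *moderates* and set $z_k=k/K^2$.
- Otherwise, call them *partisans* and set $z_k=z_\tau(\theta_k)$, where $u_k=Q_\tau+\theta_k(1-Q_\tau)$.

For large $K$, the $z_k$ increase strictly from $0$ to $\bar z$. Let $F_k=(2k+1)/(2K+1)$ be the mass of types $-k,\dots,k$. Then $F_k<u_k$ for $k<K$.

**Step 2.** Verify full coverage.

Let $H(z,z')=zz'/(z+z')$, with $H(0,0)=0$. Let $f=1/(1-H)$, and for $z\ge z'$ let
$$S(z,z')=\max\{1+z/2,\ f(z,z')\}.$$
Suppose the two ends of a signal's audience have scaled biases $z\ge z'$. By (11), $p+r\ge2+z$ and $(p+r)H\le p+r-2$. So $p+r\ge2S(z,z')$.

Define $F^*(z)=2S(\bar z,z)/\tau-1$, which is at least $Q_\tau$. By (2), $f(\bar z,z_\tau(\theta))=1+(\tau-1)\xi/\tau$. Hence $F^*(z_\tau(\theta))=Q_\tau+\theta(1-Q_\tau)$, and so $F_k<F^*(z_k)$ for all $k<K$. There is thus $\chi<1$ such that $1+F_k\le\chi(1+F^*(z_k))$ for all $k<K$. This also gives $F_k\le\chi F^*(z_k)$.

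Two inequalities are needed. For $0\le z'\le z\le\bar z$,

$$S(\bar z,z)+S(\bar z,z')\le\tau+S(z,z'),\tag{12}$$

$$S(\bar z,z')/\tau\le(1-z/2)\,S(z,z').\tag{13}$$

To prove (12), suppose first that $z'\ge z_\tau(0)$. Then the left side equals $f(z,\bar z)+f(\bar z,z')$. The function $f$ is supermodular, being an increasing convex function of the increasing supermodular function $H$. As $f(\bar z,\bar z)=\tau$, inequality (12) follows.

If instead $z'<z_\tau(0)$, then $S(\bar z,z')=1+\bar z/2$. It suffices to show $S(\bar z,z)\le\tau-(\bar z-z)/2$. This holds at $z=\bar z$, and it holds at $z=0$ because $1+\bar z\le\tau$. It holds in between because $f(\bar z,z)=(z+\bar z)/(\bar z-(\bar z-1)z)$ is convex in $z$ when $\bar z>1$.

The right side of (13) equals
$$\max\left\{1-\frac{z^2}4,\ \ 1-\frac{z(z-z')}{2(z+z')(1-H(z,z'))}\right\}.$$
This is nonincreasing in $z\ge z'$, and it equals the left side at $z=\bar z$.

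Now take any policy profile and any signal that some type rejects.

- If the audience contains neither wing entirely, its ends are types with scaled biases $Z>z_k\ge z_l$. By (12), its mass $(F_k+F_l)/2$ is at most $\chi S(z_k,z_l)/\tau$.
- If it contains one entire wing, its ends have scaled biases $Z>z_l$. By (13), its mass $(1+F_l)/2$ is at most $\chi(1-Z/2)S(Z,z_l)$.

In both cases $\operatorname{audience}/(p+r)\le\chi(1-Z/2)/2$. Serving everyone earns $(1-Z/2-\kappa Z)/2$ in the limit. So Assumption 2 holds for small $\kappa$ and large $j$.

**Step 3.** Construct the equilibrium.

Let $a=1-2/K$, and take $\kappa$ small enough that $\bar t<1/K$. By Lemma 4, $(x_k,y_k)\to(1/(1+z_k),1)$. For large $j$, the number $a+\bar t$ is below every $y_k$ and below every moderate's $x_k$. So whatever $R$ does, only left partisans can vote for him against their recommendation.

Let $M$ be the mass of left partisans plus the expected mass of other voters who are recommended $R$ in state $-1$. As $j\to\infty$, the probability of that recommendation tends to $0$ for types $k\le0$ and to $z_k/(2+z_k)$ for types $k>0$. Letting $j\to\infty$ and then $K\to\infty$ gives
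$$M\to\frac{(1-Q_\tau)(1+J_\tau)}{2}<\frac12,$$
where the inequality holds because $\tau<\rho$. The limit in $j$ does not depend on $\kappa$. So one can choose $K$, then $\kappa$, then $j$, such that $M+1/(2K+1)<1/2$.

In state $-1$, give each type a half-open interval whose length is her probability of being recommended $R$. Lay these intervals end to end, with the left partisans last. Draw $U$ uniformly from $[0,1)$, and recommend $R$ to a type if her interval meets $U+\mathbb Z$. Use the mirror image in state $1$.

This joint distribution has the required marginals. Among types other than left partisans, the number recommended $R$ in state $-1$ is always less than its mean plus one. Hence $R$ loses in state $-1$ whatever policy he chooses. Likewise, $L$ loses in state $1$ whatever policy he chooses.

So $(-a,a)$ is an equilibrium, and $a/m\to(1-2/K)\tau$ as $j\to\infty$. Letting $K\to\infty$ and $\tau\uparrow\rho$ completes the proof of Theorem 2. ∎

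**Remark.** If signals in this economy are instead independent, Hoeffding's inequality bounds the gain from any deviation by $\exp\big(-2(2K+1)(\frac12-M)^2\big)$. This is the exponentially small gain mentioned in Section 3.3.

**Proof of Proposition 2.** Take $K=1$, $q_0=0.45$, $\delta=1$, and $\bar z=1.6$. Let $a>\bar t$. By (11), a signal accepted by one wing has $p+r\ge3.6$, and a signal accepted by both has $p+r\ge10$. Such signals earn at most $0.725/3.6<0.21$. The centrists' personalized signal earns at least $0.45x_0/2\to0.225$.

For large $j$, the broadcaster therefore serves only centrists. By moving to $-\bar t$, candidate $R$ wins both uninformed wings and hence the election, and $L$ has the symmetric deviation. Thus $a^b\le\bar t=0.8\kappa$.

Under personalization, $\underline a\to1/2.6$ as $j\to\infty$ and then $\kappa\to0$. Once $\underline a>\bar t$, the equilibrium argument in Lemma 2(i) applies without full coverage. ∎

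**Proof of Proposition 3.** Use the example with $q_0>1/2$ from the sharpness proof for Proposition 1. There $a^p>a^b>1/2$ for large $j$. The centrists' competitive signal is $(-\mu^j,\mu^j)$, where $\mu^j$ maximizes $\mu/2-c^j(\mu)$ on $[0,1]$. Since $c^j\ge c^0$, $c^j(s)\to0$, and $\alpha>1/2$, it follows that $\mu^j\to s<2\kappa$.

If $a>\mu^j$, a deviation to $0$ attracts the centrist majority and wins surely. So competitive polarization is at most $\mu^j$, which can be made arbitrarily small. ∎

## Appendix B: Numerical values

**The constant $\rho$.** By (2), the reciprocal of the integrand of $J_\tau$ is
$$2+\frac{2-\theta+1/(\tau-1)}{1+\theta(\tau-1)},$$
so $J_\tau$ is strictly increasing in $\tau$. The ratio $Q_\tau/(1-Q_\tau)=(4\tau-2-\tau^2)/(2(\tau-1)^2)$ is decreasing on $[2,3]$. Integration gives
$$J_\tau=\frac{\tau-1}{2\tau-3}-\frac{2\tau}{(2\tau-3)^2}\ln\frac{\tau(2\tau-1)}{4\tau-3}.$$
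The values below, rounded to five decimals, show that $2.616<\rho<2.617$.

| $\tau$ | $J_\tau$ | $Q_\tau/(1-Q_\tau)$ |
|---|---|---|
| 2.616 | 0.30999 | 0.31028 |
| 2.617 | 0.31004 | 0.30966 |

**The inequality $G(2)>0$.** The integrand of $G(2)$ is $1-2/(3-2w_\rho(\theta))$. It is concave in $\theta$ because $w_\rho$ is convex, so the trapezoid rule bounds its integral from below. Using $P_\rho<2.236$ and $\rho>2.616$ gives:

| $\theta$ | 0 | 1/4 | 1/2 | 3/4 | 1 |
|---|---|---|---|---|---|
| Upper bound on $w_\rho$ | 0.553 | 0.398 | 0.255 | 0.123 | 0 |
| Lower bound on the integrand | −0.056 | 0.092 | 0.196 | 0.273 | 0.333 |

The integral therefore exceeds $0.174$, whereas $(3-\rho)/(2\rho-3)<0.384/2.232<0.173$.
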